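# Limits of Fair Over-the-Air Federated Learning with Arbitrary Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minmax federated learning can be carried out over the air, with unknown channel coefficients and a cost per round that does not depend on the number $N$ of agents. We study how fast any such scheme can converge. The channel is noiseless, each round carries $q$ real symbols, and the agents may apply arbitrary encoders with memory to their entire cost functions. For independent log-concave fading, such as Rayleigh fading, and in high dimension, we prove that the worst-case error after $T$ rounds is at least of order $\min\{T^{-1/2},\,T^{-3/2}\sqrt{\log N/\log(2qT)}\}$. This holds already for affine costs, and it is tight up to a constant factor once $q$ is a large enough polynomial in the dimension. In particular, no encoding gives a guarantee better than $T^{-1/2}$ that is uniform in $N$. With known coefficients, a single symbol would suffice.

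## I. INTRODUCTION

Consider $N$ agents that train a common model with the help of a central unit. Agent $i$ holds a private convex cost $g_i$. The fair formulation of the task [2] asks for a parameter in $\Theta\subset\mathbb R^m$ that serves the worst-off agent best:
$$\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\max_{1\le i\le N}g_i(\theta).\tag{1}$$
In over-the-air computation, all agents transmit at once, and in round $k$ the central unit observes
$$s^{\rm rec}(k)=\sum_{i=1}^N\lambda_i(k)s_i(k)\in\mathbb R^q.\tag{2}$$
Oksuz, Molinari, Sprekeler and Raisch [1] showed that (1) can be solved even if nobody knows the coefficients $\lambda_i(k)$. Their algorithm FedFAir uses $q=m+2$ symbols per round for every $N$ and converges almost surely. They give no rate.

The model (2) seems to leave much room for faster schemes. If the coefficients were known, agents with affine costs could write quantized data into disjoint digits of one real number, and one round would solve (1) to any accuracy. Even with unknown coefficients the capacity is infinite: a lone agent that sends $(x,1)$ delivers the real number $x$ exactly.

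The lower bounds that we know of do not cover such schemes. The classical $\Omega(\varepsilon^{-2})$ bound for accuracy $\varepsilon$ [3] and its parallel versions [4], [5] allow only local information about $F$. For affine costs, Kornowski and Shamir [6] prove $\Omega(\varepsilon^{-2})$ when slopes are read one at a time. They prove $\tilde\Omega(\varepsilon^{-2/3})$ when one linear combination of slopes is read at a time; see [7] for a randomized counterpart. Karmarkar, O'Carroll and Sidford attain $\tilde O(\varepsilon^{-2/3})$ in queries [8] and in parallel depth [9], with factors polylogarithmic in $N$. Lower bounds for arbitrary messages count bits. The closest ones concern a single round [10], [11] or exact linear programming in fixed dimension [12].

In this paper, we bound the error of every scheme for the channel (2). For polynomial bandwidth of sufficiently high degree, and in high dimension, the number of rounds needed for affine costs is
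$$\Theta\Big(\min\Big\{\varepsilon^{-2},\ \big(\log N/\log q\big)^{1/3}\varepsilon^{-2/3}\Big\}\Big).$$
The lower bound, which is the main result, holds for every bandwidth. It shows that the dependence on $N$ in accelerated rates is unavoidable, and that it eventually cancels the acceleration.

The proof uses round elimination [13], pointer chasing [14] and leave-one-out counting in the spirit of [15]. Its new ingredient is a population of nested minorities, each of which hides the next from every encoder.

Section II fixes the model and Section III describes the hard instance. Section IV proves the lower bound, and Section V gives matching protocols. Section VI specializes the results to the setting of [1], and Section VII concludes.

## II. PROBLEM SETUP

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf P_S$ for projection onto a closed convex set $S$, and $\preceq$ for the positive semidefinite order. Logarithms are natural unless a base is shown. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants. For $\Sigma\succeq0$, let $\|y\|_\Sigma=(y^\top\Sigma^+y)^{1/2}$ on the range of $\Sigma$, and $\|y\|_\Sigma=\infty$ elsewhere. The Cauchy–Schwarz inequality gives
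$$\sum_js_js_j^\top\preceq\eta\Sigma\quad\Longrightarrow\quad\Big\|\sum_j\lambda_js_j\Big\|_\Sigma^2\le\eta\sum_j\lambda_j^2.\tag{3}$$
The law of $X$ is $\mathcal L(X)$, and distances between laws are in total variation, denoted by TV. A pair $(X,Y)$ is *$\varepsilon$-independent* if its law is within $\varepsilon$ of $\mathcal L(X)\otimes\nu$ for some law $\nu$. It is then within $2\varepsilon$ of the product of its marginals.

### A. Minmax Problem

Let $\Theta$ be the unit ball of $\mathbb R^m$ and let $\alpha^*=\min_\Theta F$. All costs are convex and 1-Lipschitz on $\mathbb R^m$. An *affine instance* has $g_i(\theta)=a_i^\top\theta+b_i$ with $\|a_i\|\le1$.

### B. Over-the-Air Communication Model

A *protocol* has $T$ rounds and bandwidth $q$. In round $k$, the signal $s_i(k)\in\mathbb R^q$ is any measurable function of $i$, the whole cost $g_i$, a shared random seed, and the history $s^{\rm rec}(1),\dots,s^{\rm rec}(k-1)$. The output $\hat\theta\in\Theta$ is a function of the seed and the final history. This allows private randomness and an unlimited downlink. There is no constraint on power, precision or computation.

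**Assumption 1.** The coefficients $\lambda_i(k)$ are positive and independent across agents and rounds. Each has a log-concave density, with $\operatorname{Var}\lambda_i(k)\ge1$ and $\mathbb E\lambda_i(k)^2\le\Gamma^2$. Their laws are known, but their values are not.

The lower bound on the variance is a normalization, since each agent can rescale its signal. The quantity of interest is
$$\mathcal E=\inf_{\text{protocols}}\ \sup_{\text{affine instances}}\ \mathbb E\big[F(\hat\theta)-\alpha^*\big].$$

## III. THE NESTED-MINORITY INSTANCE

Let $C_1$ be a large absolute integer, and put
$$Q=\lceil2qT\Gamma\rceil,\qquad W=Q^{C_1},\qquad\delta=W^{-1/2}.$$
Let $d$ be the largest power of two with $d\le2T$ and $W^{5d^2}\le N$. Assumption 2 below ensures $d\ge2$. Set
$$\rho=1-1/d,\quad K=W^{2d},\quad n=K^d,\quad J=\lceil2T/d\rceil,\quad M=nW^3.$$
Then $J\le T$, $2T\le Jd\le4T$, and $JMn<W^{5d^2}\le N$.

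**Broadcast trees.** A broadcast tree is a complete $K$-ary tree with random labels in $\mathbb R^m$. The root label is standard Gaussian. The children of a node with label $x$ get independent $\mathcal N(\rho x,(1-\rho^2)I)$ labels. The subtree $R_u$ of a broadcast tree $R$ at a node $u$ is again a broadcast tree.

**Blocks.** A block of depth $e\le d$ is built on the $K$-ary tree of depth $e$.

1. Choose a uniformly random path $w_0,\dots,w_e$ from the root to a leaf.
2. Take independent broadcast trees $Z^0,\dots,Z^e$, where $Z^j$ has depth $e-j$. Place $Z^j$ on the subtree at $w_j$.
3. Give each leaf its label in $Z^j$, for the largest $j$ such that the leaf lies in the subtree at $w_j$.

The label of the leaf $w_e$ is the *secret* of the block. For $e\ge2$, the part below $w_2$ is a block of depth $e-2$ with the same secret. It is independent of $(w_1,w_2,Z^0,Z^1)$.

**Costs.** There are $J$ layers, each consisting of $M$ independent blocks of depth $d$. Every leaf position is a fixed agent. In each layer $l$, an independent uniform index $c_l$ selects the *active* block, whose secret is called $z_l$. Let $z_0$ be a further independent standard Gaussian vector.

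Each block has a *source* $y$. This is $z_{l-1}$ for the active block of layer $l$, and a fresh standard Gaussian vector for an inactive block. A leaf with label $x$ in a block with source $y$ has cost
$$g(\theta)=\frac{(y-x)^\top\theta}{2\sqrt m}.\tag{4}$$
All remaining agents, called *anchors*, have cost
$$g(\theta)=\gamma-\frac{z_0^\top\theta}{2\sqrt m},\qquad\gamma=\frac1{25\sqrt T}.\tag{5}$$
An agent whose slope has norm above one replaces it by zero. With high probability this happens to no agent.

The costs of one anchor and of the $J$ leaves holding $z_1,\dots,z_J$ sum to
$$\gamma-\frac{z_J^\top\theta}{2\sqrt m}.\tag{6}$$
A good output must therefore be correlated with $z_J$. Within a block, most labels are correlated with the root of $Z^0$. A fraction of about $1/K$ is correlated with the root of $Z^1$ instead, and so on. We will show that a round uncovers at most two of these minorities.

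**Assumption 2.** $N\ge W^{20}$ and $m\ge C_2T^3\log W$, where $C_2$ is a large absolute constant.

## IV. LIMITS ON CONVERGENCE

We begin with one cited fact and three general lemmas.

**Lemma 1** ([17, Thm. 5.14]). *Let $p$ be a log-concave density on $\mathbb R^D$ with mean zero and identity covariance. Then $p(u)\ge2^{-9D\|u\|}p(0)$ for $\|u\|\le1/9$, and $\sup p\le2^{2D+4}p(0)$.*

**Lemma 2.** *Let $S=\sum_j\lambda_js_j$, with fixed $s_j\in\mathbb R^D$ and coefficients as in Assumption 1. Let $\Sigma=\sum_js_js_j^\top$. Then $\mathrm{TV}(\mathcal L(S),\mathcal L(S+y))\le54D\|y\|_\Sigma$ for every $y$.*

*Proof.* Linear images of log-concave laws are log-concave. So $S$ has a log-concave density on the range of $\Sigma$, with covariance at least $\Sigma$. After an affine change of variables, and after decreasing $D$ if necessary, this density $p$ satisfies Lemma 1 and the shift has Euclidean norm at most $\|y\|_\Sigma$. Call the new shift $y$ again.

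We may assume that $\epsilon=9\|y\|$ lies in $(0,1)$. For $u\in\{0,y/\epsilon\}$, Lemma 1 gives $p(u)\ge2^{-7D}\sup p$. Hence
$$p(x+\epsilon u)\ge p\big(\tfrac x{1-\epsilon}\big)^{1-\epsilon}p(u)^\epsilon\ge2^{-7D\epsilon}p\big(\tfrac x{1-\epsilon}\big).$$
Therefore $\int\min\{p(x),p(x+y)\}\,dx\ge2^{-7D\epsilon}(1-\epsilon)^D\ge1-6D\epsilon$. ∎

Call $y$ a *signed combination* of vectors $y_s$ if $y=\sum_sn_sy_s$ with $n_s\in\{-1,0,1\}$ and $\sum_sn_s=1$.

**Lemma 3.**

*(a) Let $A_1,\dots,A_k\succeq0$ be $D\times D$ matrices and let $0<\eta\le1$. Then $A_t\preceq\eta\sum_{s\ne t}A_s$ for all but at most $2D/\eta$ indices $t$.*

*(b) Let $y_1,\dots,y_k\in\mathbb Z^D\cap[-B,B]^D$ with $B\ge1$. Then $y_t$ is a signed combination of the other vectors for all but at most $(D+1)\log_2(3kB)$ indices $t$.*

*Proof.* (a) Let $A=\sum_tA_t$. The numbers $\operatorname{tr}(A^+A_t)$ sum to at most $D$. If one of them is at most $\eta/2$, then $A_t\preceq(\eta/2)A$, which gives the claim for that $t$.

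(b) Let $I$ be the set of exceptional indices. The subset sums of the vectors $(y_t,1)$, $t\in I$, are distinct, since a coincidence would express some $y_t$ as a signed combination of the others. Thus $2^{|I|}\le(2kB+1)^{D+1}$. ∎

Next, fix a deterministic protocol and a random instance. An *execution with schedule* $(P_k)$ is one in which only the agents in $P_k$ are heard in round $k$. The sets $P_k$ may depend on the instance, including its hidden variables. All agents still compute their signals, so
$$\Sigma_k(P)=\sum_{i\in P}s_i(k)s_i(k)^\top$$
is a function of the instance and of the history before round $k$.

**Lemma 4.** *Consider schedules with $P_k\subseteq P_k'$ and $|P_k'\setminus P_k|\le n'$. Suppose that in one of the two executions, with probability at least $1-\beta$,*
$$\Sigma_k(P_k'\setminus P_k)\preceq\eta\,\Sigma_k(P_k)\quad\text{for all }k\le\tau.\tag{7}$$
*Then the two joint laws of the instance and the first $\tau$ received signals are within $\beta+54q\tau\Gamma\sqrt{\eta n'}$.*

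*Proof.* Use the same instance in both executions, and couple each round maximally while the histories agree. Suppose they agree before round $k$ and (7) holds at $k$. Condition on the coefficients of $P_k'\setminus P_k$ and apply Lemma 2 and (3). The round then produces a disagreement with probability at most $54q\Gamma\sqrt{\eta n'}$. If (7) fails while the histories agree, it fails in both executions, so this has probability at most $\beta$. ∎

### A. A Block Keeps Its Secret

In this subsection $D=qT$ and $L=W^{d-1}$, so that $K=W^2L^2$. Each leaf of each broadcast tree also carries an independent uniform *mark*. It will be used to generate the channel coefficients of that leaf.

We use two notions of covering.

- **(a)** A positive semidefinite $D\times D$ matrix is *covered* by a family of such matrices if it is $\preceq$ their sum. Put $h=2D$.
- **(b)** A vector in $\mathbb Z^D\cap[-B,B]^D$ is *covered* by a family of such vectors if it is a signed combination of them. Put $h=(D+1)\log_2(6LB)$.

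Both notions are transitive: if each member of a covering family is replaced by its own covering family, the result is a covering family. By Lemma 3, in any family of at most $2L$ objects, all but at most $h$ are covered by the others.

The next lemma is the key step. It says that any encoding of an unrelated subtree is covered by the encodings of a few ordinary subtrees. It plays the role for matrices and sums that reverse hypercontractivity [16] plays for sets.

**Lemma 5.** *Let $R$ be a broadcast tree, $u$ a node other than the root, and $Z$ an independent broadcast tree with the shape of $R_u$. Let $\Phi$ be a fixed measurable map from such trees to objects of type (a) or (b). Then there are random trees $R^1,\dots,R^L$ such that:*

1. *each $R^s$ has the law of $R$ and equals $R$ outside the subtree at $u$;*
2. *with probability at least $1-hd/W$, the object $\Phi(Z)$ is covered by $\Phi(R^1_u),\dots,\Phi(R^L_u)$.*

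*Proof.* Let $p$ be the label of the parent of $u$. For $j=0,\dots,\log_2d$, we construct a family of $L_j=W^{2^j-1}$ trees from $p$, $Z$ and fresh randomness. Each member has the following property. Its root label $x$ and $p$ are jointly Gaussian, both standard, with cross-covariance $\rho_jI$, where $\rho_j=1-2^{-j}$. Given $(p,x)$, the rest of the member follows the broadcast rule. The family for $j=0$ is $\{Z\}$.

Take a member with root label $x$ at stage $j$, and put $\bar x=(p+x)/2$. Then $x-\bar x$ is independent of $\bar x$ and has law $\mathcal N(0,\frac{1-\rho_j}2I)$. Replace the member by $k=WL_j$ new trees. Their root labels are drawn independently from $\mathcal N(\bar x,\frac{1-\rho_j}2I)$, and they are completed by the broadcast rule.

A new root label is standard Gaussian and has cross-covariance $\frac{1+\rho_j}2I=\rho_{j+1}I$ with $p$. The new family has $WL_j^2=L_{j+1}$ members, so the construction can continue.

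Given $\bar x$, the old tree and its $k$ replacements are independent and identically distributed. So the image under $\Phi$ of the old tree fails to be covered by the images of its replacements with probability at most $h/(k+1)$. A union bound gives failure probability at most $h/W$ per stage. By transitivity, the last family covers $\Phi(Z)$ with the stated probability.

At the last stage $\rho_j=\rho$ and $L_j=L$. Given the part of $R$ outside $R_u$, each member therefore has the conditional law of $R_u$. Substituting the members for $R_u$ gives $R^1,\dots,R^L$. ∎

A *query of weight* $\tau$ to a block consists of $\tau$ simultaneous uses of the channel (2) by its leaves, with independent coefficients. For each leaf and each use, the query prescribes a measurable map from labels to $\mathbb R^q$ and a coefficient law satisfying Assumption 1. The *answer* is the list of the $\tau$ received vectors.

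**Lemma 6.** *Let $Y$ be the answer to a fixed query of weight at most $T$, made to a block of depth $e$ with $2\le e\le d$. Let $\mathcal Z$ be the block below $w_2$, including its marks. Then $(\mathcal Z,(w_1,w_2,Y))$ is $\delta$-independent.*

*Proof.* Pad the signals with zeros so that they lie in $\mathbb R^D$. Leaf $i$ contributes $X_i=\sum_t\lambda_{it}s_{it}$ to $Y$, where $t$ runs over the channel uses. Its Gram matrix is $\sum_ts_{it}s_{it}^\top$. Let $S_0$ and $\Sigma$ be the total contribution and the total Gram matrix of the leaves outside the subtree at $w_1$.

*Step 1: the leaves below $w_1$ have bounded signals.* For each $j=1,\dots,e$, condition on the path and apply Lemma 5 of type (a). Take $R=Z^0$, $u=w_j$ and $Z=Z^j$, and let $\Phi$ be the total Gram matrix of the leaves below $u$.

Each $R^s$ has the same law for every path, so it is independent of $w_1$. Apply Lemma 3(a) with $\eta=1/L$ to the Gram matrices of the $K$ top-level subtrees of $R^s$. This gives $\Phi(R^s_u)\preceq\Sigma/L$, except with probability $2DL/K$. Hence $\Phi(Z^j)\preceq\Sigma$, except with probability
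$$2Dd/W+2DL^2/K\le4Dd/W.$$

If this holds for all $j$, every leaf below $w_1$ has Gram matrix $\preceq\Sigma$. Put $\Lambda=\Gamma\sqrt{nTW}$. By (3) and Markov's inequality for the sum of the squared coefficients,
$$\|X_i\|_\Sigma\le\Lambda\quad\text{for all leaves $i$ below }w_1,\tag{8}$$
except with probability $(4Dd^2+1)/W$.

*Step 2: fading makes their precision finite.* Choose coordinates on the range of $\Sigma$ that are orthonormal for $\|\cdot\|_\Sigma$, and let $\kappa=1/(nDW)$. For a leaf $i$ below $w_1$ with $\|X_i\|_\Sigma\le\Lambda$, obtain $\tilde X_i$ by rounding the coordinates of $X_i$ toward zero to multiples of $\kappa$. For the other leaves below $w_1$, put $\tilde X_i=0$.

On the event (8), the total rounding error has $\|\cdot\|_\Sigma$-norm at most $1/W$. Condition on everything except the coefficients in $S_0$ and apply Lemma 2. It shows that replacing $Y$ by $S_0+\sum_i\tilde X_i$ changes the law of $(\mathcal Z,w_1,w_2,Y)$ by $O(Dd^2/W)$.

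In units of $\kappa$, any sum of rounded contributions of distinct leaves is an integer vector with entries bounded by $B=n\Lambda/\kappa$. Its entropy is at most $H=D\log(3B)$. Both $H$ and the number $h$ of type (b) are $O(Dd^2\log W)$.

*Step 3: the siblings of $w_2$ hide the rest.* Condition on $(w_1,Z^0)$, which fixes $S_0$ and the rounding rule. Let $U_u(Z)$ be the sum of the rounded contributions of the leaves below $u$ when their labels and marks are read from $Z$. Put
$$R=Z^1,\qquad U=U_{w_1}(R),\qquad S=U-U_{w_2}(R).$$
Let $\mathcal F$ consist of $w_2$ and the root label of $R$. For a deterministic vector $y$, define
$$|y|_*=\mathrm{TV}\big(\mathcal L(S+y\mid\mathcal F),\mathcal L(S\mid\mathcal F)\big),\qquad\psi(y)=\mathrm{TV}\big(\mathcal L(S+y\mid\mathcal F),\mathcal L(U\mid\mathcal F)\big).$$
The function $|\cdot|_*$ is symmetric, subadditive and at most one. Also $|y-y'|_*\le\psi(y)+\psi(y')$.

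Given the root label, $U$ is the sum of $K$ independent terms, one for each child of $w_1$. Their mutual informations with $U$ therefore sum to at most $H$. Since $w_2$ is uniform, the inequalities of Pinsker and Jensen give
$$\mathbb E\,\psi\big(U_{w_2}(R)\big)\le\sqrt{H/(2K)}.\tag{9}$$

Let $u=w_j$ with $j\ge2$. Let $Z$ be any tree at $u$ that, given the path, is a broadcast tree independent of $R$. Condition on the path and apply Lemma 5 of type (b) with $\Phi=U_u$. Each $R^s$ has the same root label as $R$, and $(R^s,w_2)$ has the law of $(R,w_2)$. So (9) also holds for $R^s$. As the two trees differ only in the subtree at $u$,
$$\mathbb E\,|U_u(R^s)-U_u(R)|_*=\mathbb E\,|U_{w_2}(R^s)-U_{w_2}(R)|_*\le\sqrt{2H/K}.$$
On the covering event, the coefficients $n_s$ sum to one, and so
$$U_u(Z)-U_u(R)=\sum_sn_s\big(U_u(R^s)-U_u(R)\big).$$
It follows that
$$\mathbb E\,|U_u(Z)-U_u(R)|_*\le hd/W+L\sqrt{2H/K}=\big(hd+\sqrt{2H}\big)/W.\tag{10}$$

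The actual rounded contribution of the leaves below $w_2$ is
$$\tilde X=U_{w_2}(Z^2)+\sum_{j=3}^e\big(U_{w_j}(Z^j)-U_{w_j}(Z^{j-1})\big).$$
Thus $\tilde X-U_{w_2}(R)$ is a sum of at most $2d$ differences of the form in (10), up to signs. Given $\mathcal F$, the sum $S$ is independent of $(\mathcal Z,R_{w_2})$. Replacing $S+\tilde X$ by $S+U_{w_2}(R)=U$ therefore changes the joint law by at most $2d(hd+\sqrt{2H})/W$.

After both replacements, $(w_1,w_2,Y)$ has become $(w_1,w_2,S_0+U)$. This is a function of $(w_1,w_2,Z^0,Z^1)$, so it is independent of $\mathcal Z$. The total change is
$$O(Dd^4\log W/W)=O(Q^5\log W/W),$$
which is at most $\delta$ for large $C_1$. ∎

**Lemma 7.** *Let $0\le t\le d/2$. Suppose a randomized procedure makes $t$ adaptive queries, of total weight at most $T$, to a block of depth $2t$ with secret $z$. If $O$ is its output, then $(z,O)$ is $t\delta$-independent.*

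*Proof.* We use induction on $t$, the case $t=0$ being trivial. The conclusion is preserved by averaging over a random seed, so we may assume that the procedure is deterministic.

Let $Y$ be the first answer, let $A=(w_1,w_2,Y)$, and let $X$ be the contribution of $\mathcal Z$ to $Y$. The labels of the leaves outside $\mathcal Z$, together with $(w_1,w_2,Y-X)$, are independent of $\mathcal Z$. So $(z,O)$ can be generated as follows. First draw $(\mathcal Z,A)$. Then draw the outside labels from their conditional law given $(w_1,w_2,Y-X)$. Finally run the remaining queries.

By Lemma 6, the outcome changes by at most $\delta$ if $A$ is instead drawn from a suitable law independently of $\mathcal Z$. For $t=1$ this finishes the proof, because $O$ is a function of $A$.

For $t\ge2$, the modified experiment needs only $t-1$ queries to $\mathcal Z$. Indeed, $A$ determines the second query. So the first two queries, restricted to $\mathcal Z$, can be made together. Their answer contains $X$, after which the outside labels can be drawn and all outside contributions simulated. The total weight is unchanged, and $\mathcal Z$ has depth $2(t-1)$. The induction hypothesis applies. ∎

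### B. The Lower Bound

The main theorem follows by passing through the layers one at a time.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathcal E\ \ge\ c\,\min\left\{\frac1{\sqrt T},\ \frac1{T^{3/2}}\sqrt{\frac{\log N}{\log(2qT\Gamma)}}\right\}.$$

*Proof.* By fixing the seed, it suffices to treat a deterministic protocol on the random instance of Section III. Extend it with zero signals to $T'=Jd/2\le2T$ rounds. Put $\eta=1/(nW^2)$. For large $C_1$,
$$54qT'\Gamma\sqrt{\eta Jn}\le\delta,\qquad\frac{2qT'}{\eta M}\le\delta,\qquad8T^2\delta\le0.01.\tag{11}$$

*Step 1: an ideal execution.* In the ideal execution, the active block of layer $l$ is not heard during the first $(l-1)d/2$ rounds. All other agents are always heard.

Let $\Pi_l$ be the history through round $ld/2$. Let $O_l$ consist of $z_0$, all indices $c_1,\dots,c_J$, all inactive blocks with their sources, and the active blocks of the layers before $l$. The active block of layer $l$, without its source, is independent of $O_l$. Given $O_l$, the history $\Pi_l$ can be generated by $d/2$ queries of weight one to that block. By Lemma 7,
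$$\big(z_l,(O_l,\Pi_l)\big)\ \text{is $T\delta$-independent in the ideal execution.}\tag{12}$$

*Step 2: the unheard blocks would have made little difference.* For $1\le l<J$, let $\mathcal B_l$ be the event that
$$\Sigma_k(\text{active block of layer }l+1)\preceq\eta\,\Sigma_k(\text{inactive blocks of layer }l+1)$$
fails for some $k\le ld/2$. We claim that $\mathcal B_l$ has probability at most $(2T+3)\delta$ in the ideal execution.

The event is determined by $z_l$, $(O_l,\Pi_l)$ and the labels of the active block of layer $l+1$. These labels are independent of $(z_l,O_l,\Pi_l)$. By (12), replacing the source $z_l$ of this block by a fresh Gaussian vector changes the probability by at most $2T\delta$.

On this modified instance, consider a second execution in which this block is heard from the start. The $M$ blocks of layer $l+1$, with their sources, are now independent and identically distributed, and all of them are heard. Later active blocks are unheard through round $ld/2$. So $c_{l+1}$ is independent of the pair formed by the contents of the layer and the history up to that round.

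By Lemma 3(a) and (11), $\mathcal B_l$ has probability at most $\delta$ in the second execution. By Lemma 4 and (11), the two executions on the modified instance are within $2\delta$ through round $ld/2$. This proves the claim.

Outside $\bigcup_l\mathcal B_l$, condition (7) holds between the ideal and the real schedule in all rounds. By Lemma 4, these two executions are within $J(2T+3)\delta+\delta$. Combining this with (12) for $l=J$ shows that $(z_J,\hat\theta)$ is $8T^2\delta$-independent in the real execution. Since $\|\hat\theta\|\le1$, we have $z_J^\top\hat\theta\le3$ with probability at least $0.98$.

Each vector $y-x$ in (4) has law $\mathcal N(0,2I)$, and $\Pr(\chi_m^2>2m)\le e^{-m/7}$. Also $\log(JMn)\le5d^2\log W$. By Assumption 2, no slope is replaced by zero, with probability at least $0.99$. On these two events, (6) gives
$$F(\hat\theta)\ge\frac{\gamma-3/(2\sqrt m)}{J+1}\ge\frac\gamma{4J}\ge\frac d{400\,T^{3/2}}.\tag{13}$$

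*Step 3: a better point exists.* Condition on all paths and indices, so that all labels and sources are jointly Gaussian. Let $v_{l,j}$ be the root label of $Z^j$ in the active block of layer $l$. Define
$$\xi=z_0+\sum_{l=1}^J\sum_{j=0}^d\rho^{-(d-j)}v_{l,j},\qquad\bar\theta=\xi/\|\xi\|.$$
As $\rho^d\ge1/4$, we have $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2\le1+16J(d+1)\le100T$.

In an active block, every leaf label and the source have cross-covariance $I$ with $\xi$. In an inactive block, these cross-covariances are zero. Hence each vector $y-x$ in (4) is independent of $\xi$, and the value of (4) at $\bar\theta$ has law $\mathcal N(0,1/(2m))$. With probability at least $0.99$, all these values are at most
$$\sqrt{\log(100JMn)/m}\ \le\ d\sqrt{7\log W/m}\ \le\ \frac d{800\,T^{3/2}}.$$

For the anchors, write $z_0=\xi/\sigma^2+\xi'$, where $\xi'$ is independent of $\xi$ and has covariance at most $I$. With probability at least $0.99$,
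$$z_0^\top\bar\theta\ge0.9\sqrt m/\sigma-3\ge0.08\sqrt{m/T},$$
and then (5) is at most zero at $\bar\theta$.

Together with (13), this gives $F(\hat\theta)-\alpha^*\ge d/(800T^{3/2})$ with probability at least $0.9$. The theorem follows because $d\ge\min\{T,\tfrac12\sqrt{\log N/(5\log W)}\}$. ∎

## V. MATCHING PROTOCOLS

The protocols in this section combine known ideas: softmax weights [19], Gaussian smoothing with reweighted samples [5], and acceleration by minimization over balls [18]. We give the details because a constant-factor match needs balls of radius $\sqrt{\log q}$ times the smoothing width, and no logarithmic overhead.

For a common point $x$ and a parameter $\mu>0$, let agent $i$ transmit $e^{g_i(x)/\mu}(\partial g_i(x),1)$, where $\partial g_i(x)$ is a subgradient. Dividing by the last received coordinate gives
$$G(x)=\sum_ih_i\,\partial g_i(x),\qquad h_i=\frac{\lambda_ie^{g_i(x)/\mu}}{\sum_j\lambda_je^{g_j(x)/\mu}}.$$
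Thus $\|G(x)\|\le1$. Jensen's inequality gives
$$\sum_ih_i\big(F(x)-g_i(x)\big)\le\mu\log\sum_ih_ie^{(F(x)-g_i(x))/\mu}\le\mu\log\frac{\sum_i\lambda_i}{\min_i\lambda_i}.$$
The right side depends on neither $x$ nor the costs. Put $\omega=1/(64T^3)$, and choose $\mu$ so small that, with probability at least $1-\omega$, it is at most $\omega$ in all rounds. On this event,
$$F(\theta)\ge F(x)+G(x)^\top(\theta-x)-\omega\quad\text{for all }x,\theta.\tag{14}$$
One round evaluates the same field $G$ at $\lfloor q/(m+1)\rfloor$ points.

**Lemma 8.** *Let $G:\mathbb R^m\to\mathbb R^m$ be measurable with $\|G\|\le1$, and let $\bar G(x)=\mathbb E\,G(x+\sigma\xi)$ with $\xi$ standard Gaussian. Let $P\ge e^8$ be an integer and $\beta^2=(\log P)/8$. For any $x_0$, there is a continuous field $\hat G$, computed from $P$ nonadaptive random evaluations of $G$, with*
$$\mathbb E\sup_{\|x-x_0\|\le\beta\sigma}\|\hat G(x)-\bar G(x)\|\le9m^{3/2}P^{-1/8}.$$

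*Proof.* Let $A=P^{1/4}$, draw independent standard Gaussian vectors $\xi_s$, and put
$$\hat G(x_0+\sigma u)=\frac1P\sum_{s=1}^P\min\{e^{t_s(u)},A\}\,G(x_0+\sigma\xi_s),\qquad t_s(u)=u^\top\xi_s-\tfrac12\|u\|^2.$$
Without truncation this estimate is unbiased. For $\|u\|\le\beta$, the bias is therefore at most $\mathbb Ee^{2t_s(u)}/A\le P^{-1/8}$.

For the fluctuation we use the contraction inequality [20, Thm. 4.12]. It states that, for independent random signs $\epsilon_s$ and $A$-Lipschitz functions $\varphi_s$ vanishing at zero,
$$\mathbb E\sup_u\Big|\sum_s\epsilon_s\varphi_s(t_s(u))\Big|\le2A\,\mathbb E\sup_u\Big|\sum_s\epsilon_st_s(u)\Big|.$$
The function $\min\{e^t,A\}-1$ is of this kind. After symmetrization, each coordinate of $\hat G-\mathbb E\hat G$ has expected supremum, in absolute value, at most
$$\frac{2+4A(\beta\sqrt m+\beta^2/2)}{\sqrt P}\le8A\beta^2\sqrt{m/P}\le8\sqrt m\,P^{-1/8}.$$
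Summing over the coordinates proves the lemma. ∎

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) If $q\ge m+1$, some protocol has expected error at most $2/\sqrt T$ for all convex 1-Lipschitz costs.*

*(b) If $N\ge q\ge(2mT)^C$, then $\mathcal E\le C\,T^{-3/2}\sqrt{\log N/\log q}$.*

*Proof.* The error never exceeds 2, so the failure of (14) contributes at most $2\omega$ to its expectation.

(a) This is the classical subgradient method [3]. Start at zero, take projected steps of size $1/\sqrt T$ along $-G$, and average the iterates. Under (14), the error is at most $1/\sqrt T+\omega$.

(b) We describe a stage that turns a point $x_0\in\Theta$ of error at most $\Delta\le2$ into one of error at most $\Delta/2$. Let $P=\lfloor\sqrt q\rfloor$, let $\beta$ be as in Lemma 8, and set
$$\sigma=\frac\Delta{16\sqrt{2\log N}},\qquad r=\frac{\beta\sigma}2=\frac\Delta{128}\sqrt{\frac{\log P}{\log N}},\qquad t=\lceil7r^{-2/3}\rceil.$$
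The stage takes $t$ rounds. It is run only if $t\le T$, so $\Delta\ge r\ge T^{-3/2}$. Define
$$f(x)=\mathbb E\,F(x+\sigma\xi)+\phi(x),\qquad\phi(x)=4\operatorname{dist}(x,\Theta)^2/\Delta.$$
Since the costs are affine, smoothing raises $F$ by between $0$ and $\sigma\sqrt{2\log N}$. Also $\operatorname{dist}(x,\Theta)\le\phi(x)+\Delta/16$. Hence
$$f\le F+\Delta/16\ \text{ on }\Theta,\qquad F(\mathbf P_\Theta x)\le f(x)+\Delta/16\ \text{ for all }x.\tag{15}$$

Start with $v_0=x_0$. In step $k=0,\dots,t-1$, let $\mathcal T_k$ be the set of points within distance $r$ of the segment $[x_k,v_k]$. We will have $x_{k+1}\in\mathcal T_k$ and $v_{k+1}\in\Theta$, so all these points have norm at most $2T$. Thus $\mathcal T_k$ is covered by $O(T^{5/2})$ open balls of radius $2r$.

Apply Lemma 8 to all these balls in one round, which fits in the bandwidth for large $C$. Join the estimates into a field $\hat G$ by a continuous partition of unity. By Markov's inequality and a union bound, with probability at least $1-T^{-2}$ all estimates in all rounds have error at most $\omega/(4T)$. Assume this from now on.

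By Brouwer's theorem, the map $x\mapsto\mathbf P_{\mathcal T_k}(x-\hat G(x)-\nabla\phi(x))$ has a fixed point $x_{k+1}$. Put $p_k=\hat G(x_{k+1})+\nabla\phi(x_{k+1})$. Then $p_k^\top(y-x_{k+1})\ge0$ for all $y\in\mathcal T_k$, and therefore
$$p_k^\top(y-x_{k+1})\ge r\|p_k\|\quad\text{for }y\in\{x_k,v_k\}.\tag{16}$$
Set $v_{k+1}=\mathbf P_\Theta\big(v_k-\Delta p_k/(4\|p_k\|^2)\big)$, or $v_{k+1}=v_k$ if $p_k=0$. The stage returns $\mathbf P_\Theta x_t$.

Averaging (14) over Gaussian shifts gives
$$f(y)\ge f(x_{k+1})+p_k^\top(y-x_{k+1})-2\omega\quad\text{for }\|y\|\le2T.\tag{17}$$
Note that $2\omega(t+1)\le\Delta/16$. By (16) and (17),
$$f(x_{k+1})\le f(x_k)-r\|p_k\|+2\omega.\tag{18}$$
Summing (18) and using (15) yields $\sum_k\|p_k\|\le2\Delta/r$.

Suppose the returned point has error above $\Delta/2$, and let $\theta^*$ solve (1). By (15), $f(x_t)>f(\theta^*)+3\Delta/8$. Then (16)–(18) give $p_k^\top(v_k-\theta^*)\ge\Delta/4$ for every $k$. Consequently
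$$\|v_{k+1}-\theta^*\|^2\le\|v_k-\theta^*\|^2-\frac{\Delta^2}{16\|p_k\|^2},$$
and so $\sum_k\|p_k\|^{-2}\le64/\Delta^2$. Hölder's inequality now gives
$$t^3\le\Big(\sum_k\|p_k\|\Big)^2\sum_k\|p_k\|^{-2}\le256/r^2,$$
which contradicts the choice of $t$.

Run the stages for $\Delta=2,1,\frac12,\dots$ while they fit in $T$ rounds. Their lengths grow geometrically. If $\Delta$ is the first value whose stage does not fit, the error is at most $\Delta$ and $T=O\big((\log N/\log q)^{1/3}\Delta^{-2/3}\big)$. This proves (b). ∎

**Corollary 1.** *Under Assumption 1, if $q\ge(2mT\Gamma)^C$, $N\ge q^C$ and $m\ge CT^3\log q$, then*
$$\mathcal E=\Theta\Big(\min\big\{T^{-1/2},\ T^{-3/2}\sqrt{\log N/\log q}\big\}\Big).$$

## VI. EXAMPLE

Take Rayleigh fading with arbitrary known path losses. Assumption 1 then holds with $\Gamma=(1-\pi/4)^{-1/2}<2.2$. The three transmissions in one iteration of FedFAir share their coefficients, so they form one round with $q=m+2$.

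For $m\ge CT^3\log(2T)$, Theorems 1 and 2(a) show that the best guarantee valid for all $N$ is $\Theta(T^{-1/2})$. No choice of step sizes, penalties, pilots, scheduling or nonlinear coding improves on it. With a polynomial number of agents, Theorem 1 still gives error $\Omega(T^{-3/2})$, which excludes linear convergence at a dimension-free rate.

The difficulty comes from the fairness requirement. To minimize the *average* of affine costs, agent $i$ can send $a_i/(N\,\mathbb E\lambda_i)$. The received vector estimates the average slope with mean squared error at most $1/N$, so one round gives expected error at most $2/\sqrt N$.

The lower bound also covers logistic costs, as used in the experiments of [1], if a fixed intercept is allowed. Replace each cost $g_i$ of Section III by $\log(1+e^{g_i})$. This map is increasing and has slope at least $1/9$ on $[-2,2]$, so the error changes by at most a constant factor.

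Finally, very little fading is needed. Coefficients uniform on $[1-\epsilon,1+\epsilon]$ satisfy Assumption 1, after rescaling, with $\Gamma=2/\epsilon$. Theorem 1 depends on $\Gamma$ only through its logarithm.

## VII. CONCLUSION

We have shown that unknown fading limits the speed of fair over-the-air learning for every encoder, even on a noiseless channel. Uniformly in the number of agents, the subgradient rate is optimal already for affine costs. For large polynomial bandwidth, the optimal error is determined up to a constant factor as a function of $T$, $N$ and $q$.

The two bounds do not match at the bandwidth $q=m+2$ when $\log N$ is much smaller than $T^2\log(mT)$, and the lower bound needs dimension at least of order $T^3\log(2qT\Gamma)$. These ranges remain open. The protocols of Section V use a very large dynamic range, and it would also be of interest to attain their rates under a power constraint.
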